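# The Exact Worst-Case Gap of the Opper–Vivarelli Bound for Regression with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Bayesian generalization error of a Gaussian process can exceed the spectral lower bound of Opper and Vivarelli. We assume that the prior variance is at most one and that the training inputs are drawn independently from the test distribution. For each noise variance $\sigma^2>0$, the supremum of the ratio of error to bound is exactly

$$K(\sigma^2)=\max_{\mu\ge0}\ \mathbb E\,\frac{\sigma^2+\mu}{\sigma^2+\mathrm{Poisson}(\mu)} .$$

This constant lies between $1+1/(4\sigma^2)$ and $1+1/(e\sigma^2)$, and replaces the known factor $1+1/\sigma^2$. For the RBF kernel we construct one input density, with unbounded support, for which the ratio has upper limit $K(\sigma^2)$ at every noise level as the training set grows. The lower bound therefore need not be asymptotically exact.

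## 1 Introduction

Learning curves of Gaussian processes can rarely be computed exactly, so one looks for bounds in terms of the eigenvalues of the covariance kernel. Opper and Vivarelli [1] found a simple expression $\varepsilon_b$ which lies below the average generalization error $\varepsilon_g$. They expected it to become exact for large training sets, and conjectured that little improvement is possible without further assumptions. Both statements concern the ratio $\varepsilon_g/\varepsilon_b$, which is the subject of this paper.

For independent inputs and prior variance at most one, the best general estimate of this ratio known to us is $1+1/\sigma^2$. It follows from the upper bound of Ferrari-Trecate, Williams and Opper [2]. Mourtada and Rosasco [3, Lemma 2] proved it by exchangeability in their analysis of ridge regression. In the other direction, Sollich and Halees [4] used a solvable model to show that the spectrum does not determine the learning curve.

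Here we find the best constant for every noise level. The worst case is approached by a process made of many uncorrelated cells, each of which receives a Poisson number of examples. The difficulty is to prove that correlations and unequal eigenvalues cannot make the ratio larger. The error in a single eigenmode can lose the full factor $1+1/\sigma^2$, so the proof must balance the modes against each other. We do this by letting the examples arrive in continuous time and following a weighted trace of the posterior covariance.

## 2 Regression and Bayes error

A function $\theta$ is drawn from a zero mean Gaussian process with covariance $C$. It is observed at inputs $x_1,\dots,x_n$ with independent Gaussian noise of variance

$$s\doteq\sigma^2>0 .$$

The inputs and the test point are independent with common distribution $p$, and $\langle\dots\rangle$ denotes the average over them. We assume that $C(x,x)\le1$. For another bound $C_0$, replace $s$ by $\sigma^2/C_0$ in the constants below.

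As in [1], we use the expansion $C(x,x')=\sum_k\lambda_k\phi_k(x)\phi_k(x')$, where $\lambda_k>0$ and the $\phi_k$ are orthonormal with respect to $p$. We assume that it holds on a set of full measure, as it does for continuous kernels. The feature vector $v(x)=(\sqrt{\lambda_k}\phi_k(x))_k$ then satisfies

$$|v|\le1,\qquad \langle vv^T\rangle=\Lambda\doteq\operatorname{diag}(\lambda_k).$$

Put $S=\sum_{i=1}^n v(x_i)v(x_i)^T$ and $Q=(sI+S)^{-1}$. The posterior variance at $x$ is $s\,v(x)^TQv(x)$. The generalization error and its lower bound from [1] are

$$\varepsilon_g=s\langle\operatorname{Tr}\Lambda Q\rangle\ \ge\ \varepsilon_b=s\sum_k\frac{\lambda_k}{s+n\lambda_k}. \tag{1}$$

To bound their ratio, we may assume that there are finitely many modes. Indeed, truncating $v$ to its first $d$ coordinates preserves $|v|\le1$. As $d\to\infty$, the truncations of $S$ and $\Lambda$ converge in trace norm, so both quantities in (1) converge.

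## 3 The Poisson constant

Suppose that the input space consists of $d$ equally likely cells, on which $\theta$ takes independent values of unit variance. This is a special case of the solvable model in [4]. A cell with $N$ examples has posterior variance $s/(s+N)$. If $n,d\to\infty$ with $n/d\to\mu$, then $N$ becomes Poisson with mean $\mu$, while $\varepsilon_b\to s/(s+\mu)$.

To evaluate the ratio, we introduce

$$I_j(\mu)=\int_0^1z^j(1-z)^{s-1}e^{-\mu z}\,dz .$$

Since $\mathbb E(1-z)^N=e^{-\mu z}$, we have $I_0(\mu)=\mathbb E\,(s+N)^{-1}$. Integrating the derivative of $z^j(1-z)^se^{-\mu z}$ gives

$$(s+\mu)I_0=1+\mu I_1,\qquad (j+s+\mu)I_j=jI_{j-1}+\mu I_{j+1}\quad(j\ge1). \tag{2}$$

The largest limiting ratio in this model is therefore

$$K(s)=\max_{\mu\ge0}\,(s+\mu)I_0(\mu)=1+\max_{\mu\ge0}\,\mu I_1(\mu). \tag{3}$$

Our main result is that no other model is worse.

**Theorem 1** *Let $C(x,x)\le1$, and let the $n\ge1$ training inputs be drawn independently from the test distribution $p$. Then*

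$$\varepsilon_g\le K(\sigma^2)\,\varepsilon_b .$$

*For each $\sigma^2>0$, no smaller constant works for all $C$, $p$ and $n$.*

The cell model proves the last sentence. The inequality is proved in Sections 4 to 6.

The function $\mu I_1(\mu)$ is positive for $\mu>0$ and tends to zero at $0$ and at $\infty$. We fix a maximizer $\tau$ and put

$$b=\tau-1 .$$

The following facts are proved in the appendix.

**Lemma 1** *We have $s/2\le b\le s\le\tau$ and*

$$1+\frac1{4s}\le K(s)\le1+\frac1{es}.$$

*Moreover, $s(K(s)-1)$ tends to $1/e$ as $s\to0$ and to $1/4$ as $s\to\infty$.*

## 4 Bounds for small training sets

For $n\le s+1$ the bound of [2] suffices. We include a derivation. For $z\ge0$ and real $a$,

$$\frac{s}{s+z}\le(1-az)^2+a^2sz,$$

as one sees by minimizing over $a$. Apply this to the matrix $S$. With $\mu=n\lambda_k$, independence gives $\langle S_{kk}\rangle=\mu$ and $\langle(S^2)_{kk}\rangle\le\mu(1+\mu-\lambda_k)$. Choosing $a=1/(s+1+\mu-\lambda_k)$ gives $s\langle Q_{kk}\rangle\le1-a\mu$. Hence

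$$(s+\mu)\langle Q_{kk}\rangle\le1+\frac{n\lambda_k(1-\lambda_k)}{s\,(s+1+(n-1)\lambda_k)}\le1+\frac1{4s}\le K(s).$$

This proves Theorem 1 for $n\le s+1$. Since $\tau\le s+1$, we may assume from now on that $n\ge\tau$.

## 5 Sequential arrival of the examples

Give each example an independent arrival time, uniform on $[0,\tau]$, and include these times in the average. Let $S_t$ and $Q_t$ be formed from the examples which have arrived by time $t$. Define

$$m_k=\frac{n\lambda_k}{\tau},\qquad h_k(t)=\langle(Q_t)_{kk}\rangle .$$

Then $\langle S_t\rangle=\operatorname{diag}(tm_k)$, and we have to prove

$$\sum_km_kh_k(\tau)\le K(s)\sum_k\frac{m_k}{s+\tau m_k}. \tag{4}$$

We start with the unweighted trace at time $b$. By Lieb's concavity theorem [5], in the form given by Tropp [6, Lemma 3.4], independent bounded random symmetric matrices $Y_i$ satisfy

$$\Big\langle\operatorname{Tr}\exp\sum_iY_i\Big\rangle\le\operatorname{Tr}\exp\sum_i\ln\langle e^{Y_i}\rangle .$$

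Let $X_i$ be the contribution of example $i$ to $S_b$, so that $0\preceq X_i\preceq I$. For $\xi\ge0$,

$$\ln\langle e^{-\xi X_i}\rangle\preceq\langle e^{-\xi X_i}\rangle-I\preceq-(1-e^{-\xi})\langle X_i\rangle .$$

The trace exponential is monotone, so $\langle\operatorname{Tr}e^{-\xi S_b}\rangle\le\sum_k\exp[-(1-e^{-\xi})bm_k]$. Multiplying by $e^{-s\xi}$ and integrating with $z=1-e^{-\xi}$ gives

$$\sum_kh_k(b)\le\sum_kI_0(bm_k). \tag{5}$$

Next we study the effect of one example. The same rank one update is the starting point of the approximations in [4] and of the argument in [3]. Let $Q_t^-$ be $Q_t$ with the first example omitted. Put

$$v=v(x_1),\qquad g=Q_t^-v,\qquad q=v^Tg\in[0,1/s].$$

Including the example changes $Q_t^-$ to $Q_t^--gg^T/(1+q)$, and this matrix maps $v$ to $g/(1+q)$. We define three functions of $t$:

$$\alpha_k=\frac n\tau\Big\langle\frac{g_k^2}{1+q}\Big\rangle,\qquad
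\beta_k=\frac n\tau\Big\langle\frac{q\,v_kg_k}{1+q}\Big\rangle,\qquad
\eta_k=\frac n\tau\Big\langle\frac{q^2v_k^2}{1+q}\Big\rangle .$$

Each example is present independently with probability $t/\tau$. Writing $h_k^-=\langle(Q_t^-)_{kk}\rangle$, we therefore have

$$h_k'=-\alpha_k,\qquad h_k^-=h_k+t\alpha_k/n . \tag{6}$$

Average the $k$-th diagonal entry of $I=sQ_t+Q_tS_t$. Since $\langle g_kv_k\rangle=\lambda_kh_k^-$, this gives

$$1=sh_k+\frac{nt}{\tau}\Big\langle\frac{g_kv_k}{1+q}\Big\rangle=sh_k+tm_kh_k^--t\beta_k .$$

Put $\ell_k=tm_k/n$. Because $n\ge\tau$, we have $0\le\ell_k\le m_k$. By (6),

$$t(\beta_k-\ell_k\alpha_k)=(s+tm_k)h_k-1\ \ge\ 0. \tag{7}$$

The inequality follows from $(Q_t)_{kk}\ge1/(s+(S_t)_{kk})$ and Jensen's inequality.

We also have $\langle g_k^2\rangle=\langle(Q_t^-\Lambda Q_t^-)_{kk}\rangle\ge\lambda_k(h_k^-)^2$. Together with $q\le1/s$ and $h_k^-\ge h_k\ge1/(s+tm_k)$, this yields

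$$\alpha_k\ge\frac{s}{1+s}\,\frac{m_k}{(s+tm_k)^2}. \tag{8}$$

Expanding $((1+\omega)g_k-qv_k)^2\ge0$ shows that, for every real $\omega$,

$$(1+2\omega)\beta_k\le\eta_k-\beta_k+(1+\omega)^2\alpha_k. \tag{9}$$

Finally, the modes are coupled by

$$\sum_k(\eta_k-\beta_k)=\frac n\tau\Big\langle\frac{q^2(|v|^2-1)}{1+q}\Big\rangle\le0. \tag{10}$$

## 6 Bounds for large training sets

We now pass from the equal weights in (5) to the weights $m_k$ in (4) during the time interval $[b,\tau]$, which has length one. Fix a mode, drop its index, and write

$$\delta=m-1,\qquad u=t-b,\qquad r=\tau-t=1-u,\qquad L_t=s+tm .$$

The weight of the mode will be

$$W(t)=\rho(t)(1+\delta u),\qquad \rho(t)=(t/\tau)^se^{t-\tau}.$$

Thus $W(b)=\rho(b)$ is the same for all modes, while $W(\tau)=m$. Differentiation gives

$$W'=\frac\rho t\,(1+2\omega_0)L_t,\qquad \omega_0=\frac{\delta u(s+t)}{2L_t}. \tag{11}$$

For any $\omega\ge\omega_0$, equation (7) implies

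$$(1+2\omega_0)L_th\le1+2\omega_0+(1+2\omega)\,t(\beta-\ell\alpha).$$

Using (6) and (9), we obtain

$$(Wh)'\le\rho\Big[\frac{1+2\omega_0}{t}+\eta-\beta-G\alpha\Big],\qquad
G=\delta u-2\omega-\omega^2+(1+2\omega)\ell. \tag{12}$$

The coefficient of $\eta-\beta$ does not depend on the mode, so (10) will remove this term. We choose $\omega$ to make $G$ large. The calculations use Lemma 1 and the identities

$$\delta u-2\omega_0=\frac{\delta^2ut}{L_t},\qquad 2L_t-(1+m)(s+t)=(1-m)(s-t).$$

*Case $m\ge1$.* Take $\omega=\omega_0\ge0$ and discard the term containing $\ell$. Since $s+t\le L_t$ and $s+t\le3t$, we have $\omega_0^2\le\delta^2u^2t/L_t$. Hence $G\ge\delta^2ur\,t/L_t$. Moreover,

$$\frac{tL_\tau}{L_t}\ge\frac{t(s+\tau)}{s+t}\ge\frac{b(1+s)}{s+b}.$$

*Case $m<1$.* From $1+2\omega\ge-\omega^2$ and $0\le\ell\le m$ we get

$$G\ge\delta u-2\omega-(1+m)\omega^2 .$$

If $t\ge s$, the choice $\omega=\delta u/(1+m)$ satisfies $\omega\ge\omega_0$. It gives

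$$G\ge\frac{\delta^2ur}{1+m}\ge\frac{\delta^2ur\,b}{L_\tau}.$$

If $t<s$, take $\omega=\omega_0$. Now $(1+m)(s+t)\le2L_t$ and $s+t\le2t+r$, so

$$G\ge\frac{\delta^2u}{L_t}\Big[t-\frac{u(s+t)}2\Big]\ge\frac{\delta^2ur}{L_t}\Big(t-\frac u2\Big)\ge\frac{\delta^2ur\,b}{L_\tau}.$$

Combining the cases with (8), we have

$$G\alpha\ge\frac m{L_\tau}\,\frac{c\,b\,\delta^2ur}{L_t^2},\qquad
c=\begin{cases}s/(s+b),&m\ge1,\\ s/(1+s),&m<1.\end{cases} \tag{13}$$

Integrate (12) over $[b,\tau]$ and sum over the modes. By (5), (10) and (13),

$$\sum_km_kh_k(\tau)\le\sum_k\Phi(m_k),$$

where

$$\Phi(m)=\rho(b)I_0(bm)+\int_b^\tau(1+2\omega_0)\frac{\rho\,dt}{t}-\frac m{L_\tau}\int_b^\tau\frac{c\,b\,\delta^2ur}{L_t^2}\,\rho\,dt. \tag{14}$$

To prove (4), it remains to show the scalar inequality $L_\tau\Phi(m)/m\le K(s)$ for $m>0$.

Define $H(m)=I_0(bm)+bI_1(bm)$. By (2), $L_\tau I_0(bm)=1+mH(m)$. In the first integral of (14), use $L_\tau=L_t+mr$, equation (11) and $\int_b^\tau W'dt=m-\rho(b)$. The result is

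$$\frac{L_\tau\Phi(m)}m=1+\rho(b)H(m)+\int_b^\tau r\,\frac{\rho\,dt}t+\int_b^\tau ur\Big[\frac{\delta(s+t)}{L_t}-\frac{c\,bt\,\delta^2}{L_t^2}\Big]\frac{\rho\,dt}t. \tag{15}$$

The substitution $z=1-t/\mu$ gives

$$\mu^j\rho(\mu)I_j(\mu)=\int_0^\mu(\mu-t)^j\,\frac{\rho\,dt}t. \tag{16}$$

Taking $j=0$ shows that $\Phi(1)=I_0(\tau)$. Thus (15) equals $K(s)$ at $m=1$.

Since $\tau$ maximizes $\mu I_1(\mu)$, we have $I_1(\tau)=\tau I_2(\tau)$. By (16), this says that $\int_0^\tau r(1-r)\rho\,dt/t=0$. Splitting this integral at $b$ and applying (16) again gives

$$\int_b^\tau ur\,\frac{\rho\,dt}t=\rho(b)\big[bI_1(b)+b^2I_2(b)\big]=\rho(b)\,|H'(1)| .$$

Subtracting from (15) its value at $m=1$, we can therefore write

$$\frac{L_\tau\Phi(m)}m-K(s)=\int_b^\tau ur\Big[\frac{H(m)-H(1)}{|H'(1)|}+\frac{\delta(s+t)}{L_t}-\frac{c\,bt\,\delta^2}{L_t^2}\Big]\frac{\rho\,dt}t. \tag{17}$$

The last ingredient is an estimate of $H$, proved in the appendix.

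**Lemma 2** *For every $m>0$, with $c$ as in (13),*

$$\frac{H(m)-H(1)}{|H'(1)|}\le-\frac{\delta(s+b)}{L_b}+\frac{c\,b^2\delta^2}{L_b^2}.$$

Since $(s+t)/L_t-(s+b)/L_b=-\delta su/(L_bL_t)$, the bracket in (17) is at most

$$\delta^2\Big[\frac{cb^2}{L_b^2}-\frac{su}{L_bL_t}-\frac{c\,bt}{L_t^2}\Big].$$

Now $b/L_b\le t/L_t$ and $s\ge cb$. Hence

$$\frac{cb^2}{L_b^2}-\frac{su}{L_bL_t}\le\frac{cb(t-u)}{L_bL_t}=\frac{cb^2}{L_bL_t}\le\frac{c\,bt}{L_t^2}.$$

The integrand in (17) is thus nonpositive. This proves (4) and Theorem 1. ∎

## 7 Examples

The cell model changes with $n$. We first show that the constant is also reached along a single learning curve, for a class of kernels which includes the RBF kernel used in [1].

**Theorem 2** *Let $C$ be a continuous stationary covariance on $R^D$ with $C(x,x)=1$ and $C(x,x')\to0$ as $|x-x'|\to\infty$. There is a probability density $p$, with unbounded support, such that for independent inputs drawn from $p$ and every $\sigma^2>0$,*

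$$\limsup_{n\to\infty}\frac{\varepsilon_g(n)}{\varepsilon_b(n)}=K(\sigma^2).$$

*Proof.* Fix the canonical Hilbert space feature map, so that $C(x,x')=v(x)^Tv(x')$. With $\Lambda=\int vv^Tp\,dx$,

$$\varepsilon_b=\int s\,v^T(sI+n\Lambda)^{-1}v\ p\,dx . \tag{18}$$

The integrand is at most one, and can only increase when $\Lambda$ is replaced by a smaller positive operator.

Let $(\mu_j)$ be a dense sequence in $(0,\infty)$, and let $\pi_j=1/((e-1)\,j!)$ for $j\ge1$. The density will consist of blocks. Block $j$ has total mass $\pi_j$, shared equally by $d_j$ small balls and uniform on each.

Suppose that the earlier blocks have been placed, and let $\Lambda_<$ be their contribution to $\Lambda$. Choose $n_j\ge j$ so large that, with $d_j=\lceil n_j\pi_j/\mu_j\rceil$ and $\bar\mu_j=n_j\pi_j/d_j$,

$$|\bar\mu_j-\mu_j|\le1/j,\qquad s\operatorname{Tr}\Lambda_<(sI+n_j\Lambda_<)^{-1}\le\pi_j/j\quad\text{for all }0<s\le j .$$

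This is possible because the last expression increases with $s$ and tends to zero as $n_j\to\infty$.

For $s\in[1/j,j]$, the posterior variance is a uniformly continuous function of $s$ and the correlation matrix of $n_j$ inputs and one test point. Choose $\epsilon_j\le1/j$, smaller than all earlier tolerances, so that correlation matrices which differ entrywise by at most $\epsilon_j$ give variances within $1/j$.

Place the $d_j$ balls one at a time. Make each so small that $C\ge1-\epsilon_j$ within it, and so distant that $|C|\le\epsilon_j$ between it and every ball already placed. We also keep the balls at distance at least one from each other. This defines $p$.

Now fix $s$, pass to a subsequence with $\mu_j\to\tau$, and take $n=n_j$. Let the test point lie in a ball of block $j$ which contains $N$ inputs. Compare with the correlation matrix in which this ball is perfectly correlated internally and uncorrelated with all other balls. For large $j$, the posterior variance is at least $s/(s+N)-1/j$. The binomial variable $N$ converges in law to a Poisson variable of mean $\tau$. Hence

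$$\varepsilon_g(n_j)\ge\pi_j\,[\,sI_0(\tau)-o(1)\,].$$

In (18), the earlier blocks contribute at most $\pi_j/j$, and the later blocks at most $\sum_{i>j}\pi_i=o(\pi_j)$. For a ball of block $j$ with mean feature vector $\bar v$, we have $n_j\Lambda\succeq\bar\mu_j\bar v\bar v^T$. On that ball the integrand is therefore at most

$$1-\frac{\bar\mu_j(v^T\bar v)^2}{s+\bar\mu_j|\bar v|^2}\le\frac s{s+\bar\mu_j}+2\epsilon_j .$$

Thus $\varepsilon_b(n_j)\le\pi_j[s/(s+\tau)+o(1)]$. The upper limit of the ratio is at least $(s+\tau)I_0(\tau)=K(s)$, and Theorem 1 gives equality. ∎

Our second example shows why the modes had to be treated together. Let

$$v=\sqrt a\,e_0\pm\sqrt{1-a}\,e_l,\qquad 0<a<1,$$

with a random sign and $l$ uniform on $\{1,\dots,d\}$. For fixed $n$ and $d\to\infty$, all sampled indices $l$ are distinct with probability tending to one. The second component then acts as additional noise, and

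$$(s+n\lambda_0)\langle Q_{00}\rangle\to\frac{(s+na)(s+1-a)}{s\,(s+1-a+na)},\qquad\lambda_0=a .$$

Letting $n\to\infty$ and then $a\to0$ gives $1+1/s$. No smaller factor holds for every individual mode.

## 8 Discussion

For bounded kernels and independent inputs, Theorem 1 gives a precise form to the conjecture of [1] on the room for improvement. No lower bound on the generalization error can exceed $K(\sigma^2)\varepsilon_b$, however much it uses about the kernel and the input distribution. At the two noise levels in Figure 1 of [1], numerical evaluation of (3) gives $K(0.1)\approx4.55$ and $K(1)\approx1.30$, compared with the earlier factors $11$ and $2$.

The lower bound needs only identical marginals, but these do not suffice for the upper bound. With two uncorrelated, equally likely cells and $x_1=\dots=x_n$, we have $\varepsilon_g\ge1/2$ while $\varepsilon_b\to0$.

Theorem 2 shows that smoothness of the process does not ensure asymptotic exactness. Its density is specially constructed, so it does not conflict with the simulations of [1], which used Gaussian inputs.

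Theorem 1 has two further consequences. First, let $\hat\Sigma_n$ be the empirical second moment of $n$ independent copies of a vector $X$ with $|X|\le R$, and let $\Sigma$ be its mean. Taking $v=X/R$ and $s=\lambda n/R^2$ gives the sharp form of [3, Lemma 2]:

$$\mathbb E\operatorname{Tr}\big[(\hat\Sigma_n+\lambda I)^{-1}\Sigma\big]\le K(\lambda n/R^2)\,\operatorname{Tr}\big[(\Sigma+\lambda I)^{-1}\Sigma\big].$$

Second, a kernel of rank $d$ has $\varepsilon_g\le(s+1/e)\,d/n$. As $s\to0$, the matrix $sQ$ tends to the projection orthogonal to the observed feature vectors. For independent, identically distributed vectors $V_i$ in the unit ball of $R^d$, we obtain

$$\mathbb E\operatorname{dist}^2\big(V_{n+1},\operatorname{span}(V_1,\dots,V_n)\big)\le\frac d{en}.$$

The constant $1/e$ is best possible, as uniformly drawn basis vectors with $n=d\to\infty$ show. For vectors taking values in an orthonormal basis, this is the missing mass bound of Berend and Kontorovich [7].

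## 9 Appendix: Proofs of the lemmas

Put $R_j(\mu)=\mu I_j(\mu)/I_{j-1}(\mu)$ for $j\ge1$. Clearly $R_j\le\mu$, so (2) gives

$$R_j=\frac{j\mu}{j+s+\mu-R_{j+1}}\le\frac{j\mu}{j+s}. \tag{19}$$

**Proof of Lemma 1.** The first two derivatives of $\mu I_1$ are $I_1-\mu I_2$ and $\mu I_3-2I_2$. At the maximizer we thus have $R_2(\tau)=1$ and $R_3(\tau)\le2$. The Cauchy–Schwarz inequality gives $R_3\ge R_2$.

Take $j=2$ in (19). The equality gives $\tau=s+2-R_3(\tau)\in[s,s+1]$, and the inequality gives $\tau\ge1+s/2$. This proves $s/2\le b\le s\le\tau$.

Taking $j=1$ gives $R_1(\tau)=\tau/(s+\tau)$. Hence $K-1=R_1(\tau)I_0(\tau)=K\tau/(s+\tau)^2$, or

$$\frac1{K-1}=4s-1+\frac{(\tau-s)^2}{\tau}\in[4s-1,\,4s].$$

This proves the lower bound on $K$ and the limit as $s\to\infty$.

Since $\mu ze^{-\mu z}\le1/e$, we have $\mu I_1(\mu)\le1/(es)$, which is the upper bound. As $s\to0$, the probability density $s(1-z)^{s-1}$ concentrates at $z=1$. Therefore $s(K-1)\ge sI_1(1)\to1/e$. ∎

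**Proof of Lemma 2.** Let $\gamma=b/(s+b)\le1/2$ and $\zeta=\delta(s+b)/L_b$. The assertion is

$$\frac{H(m)-H(1)}{|H'(1)|}\le-\zeta+c\gamma^2\zeta^2. \tag{20}$$

We first claim that $R_j(b)\le j\gamma$ for all $j\ge1$. If $R_{j+1}(b)\le j$, then (19) gives $R_j(b)\le j\gamma$, which is at most $j-1$ when $j\ge2$. The hypothesis holds whenever $j\ge b$, so downward induction proves the claim.

Write $f(z)=(1-z)^{s-1}$ for $0\le z<1$ and $f(z)=0$ for $z\ge1$. We compare the two functions

$$H(m)=\int_0^\infty(1+bz)f(z)e^{-bmz}dz,\qquad
H_*(m)=\int_0^\infty(1+bz)e^{-sz}e^{-bmz}dz=\frac1{L_b}+\frac b{L_b^2}.$$

By the claim,

$$\frac{|H'(1)|}{H(1)}=\frac{R_1(b)\,(1+R_2(b))}{1+R_1(b)}\le\frac{\gamma(1+2\gamma)}{1+\gamma}=\frac{|H_*'(1)|}{H_*(1)} .$$

With $A=H'(1)/H_*'(1)>0$, it follows that $A_0=H(1)-AH_*(1)\ge0$.

Let $\nu$ be the signed measure on $[0,\infty)$ with an atom of mass $A_0$ at zero and density

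$$(1+bz)\,\big(Ae^{-sz}-f(z)\big)\,e^{-bz}.$$

By the choice of $A$ and $A_0$, affine functions integrate to zero against $\nu$. The density is negative exactly on an interval in $[0,1)$, because $(s-1)\ln(1-z)+sz$ is concave when $s\ge1$ and increasing when $s<1$. This interval has positive length, since $\nu$ is nonzero and has total mass zero.

We use the classical sign change argument for convex functions [8]. Subtract from $e^{-b\delta z}$ the affine function which agrees with it at the endpoints of the interval. The difference is nonpositive inside the interval, zero at its endpoints and nonnegative outside. Consequently

$$0\le\int e^{-b\delta z}\,d\nu=A_0+AH_*(m)-H(m).$$

Since $(s+b)H_*(m)=(1-\gamma\zeta)+\gamma(1-\gamma\zeta)^2$, this gives

$$\frac{H(m)-H(1)}{|H'(1)|}\le\frac{H_*(m)-H_*(1)}{|H_*'(1)|}=-\zeta+\frac{s+b}{s+3b}\,\gamma^2\zeta^2 .$$

The coefficient $(s+b)/(s+3b)$ is at most $s/(s+b)$, because $b\le s$. This proves (20) for $m\ge1$. If $b\ge1$, then $s+b\le2bs$, and the coefficient is also at most $s/(1+s)$. This proves (20) for $m<1$ and $b\ge1$.

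It remains to treat $m<1$ and $b<1$. Here $s\le b+1<2$. Expand

$$H(m)=\sum_{j\ge0}a_j|\delta|^j,\qquad a_j=\frac{b^j}{j!}\big[I_j(b)+bI_{j+1}(b)\big].$$

By (19), both $I_{j+1}/I_j$ and $I_{j+2}/I_{j+1}$ are at most $(j+2)/(j+2+s)$. For $j\ge1$, therefore,

$$\frac{a_{j+1}}{a_j}\le\frac{b(j+2)}{(j+1)(j+2+s)}\le\frac{3b}{2(3+s)}\le\gamma,$$

where the last step uses $s+3b\le6$. Since $a_1=|H'(1)|$, summing the geometric series gives

$$\frac{H(m)-H(1)}{|H'(1)|}\le\frac{|\delta|}{1-\gamma|\delta|}=-\zeta,$$

which implies (20). ∎
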